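# A Direct Proof of the Accuracy-Stability Bound on Cross-Validation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a one-line proof of Turney's theorem that expected cross-validation error is at most expected training error plus expected instability. The earlier proof replaces the cross-validation error with an auxiliary error, using the symmetry of the joint distribution of two data sets. The present proof omits that step, and so it holds under any dependence between the two sets. Short proofs are then given for the stability results on linear regression and instance-based learning. The same calculation refutes a conjecture about weighted nearest neighbors.

## 1 Introduction

This paper examines the relation between the accuracy of a learning algorithm, its stability, and its error on new data. The algorithm is trained on noisy outputs at $n$ fixed inputs, and it is tested on fresh outputs at the same inputs. The main theorem of Turney (1994a, Theorem 1) bounds the expected testing error by two terms. One measures how closely the algorithm fits its training data. The other measures how far the fit moves when the noise is drawn again.

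Section 2 proves this theorem directly. The original proof is already short, and both proofs rest on the triangle inequality, so the saving is modest: one detour is removed, together with the hypothesis that it required. Section 2 also shows why the two ingredients that remain cannot be dropped.

Sections 3 and 4 treat linear regression and instance-based learning, where the saving in length is greater, and Section 5 works through an example. Section 6 identifies the sources of the ideas, and Section 7 considers testing at new inputs. None of the proofs relies on a result of the earlier papers.

## 2 Cross-Validation Error

Let $X$ be a fixed $n \times r$ matrix, with one input in each row. In Turney's setting, the training outputs $y_1$ and the testing outputs $y_2$ are random vectors in $\Re^n$:

$$y_1 = f(X) + \sigma z_1 \qquad y_2 = f(X) + \sigma z_2 \tag{1}$$

Here $f(X)$ is an arbitrary fixed vector. The $2n$ entries of $z_1$ and $z_2$ are independent draws from one distribution with mean 0 and variance 1.

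Let $m(y)$ be the vector of predictions at the rows of $X$, after training on the outputs $y$. The map $m : \Re^n \to \Re^n$ may be any measurable function. The cross-validation error, the training error, and the instability are, respectively:

$$e_c = m(y_1) - y_2 \qquad e_t = m(y_1) - y_1 \qquad e_s = m(y_2) - m(y_1) \tag{2}$$

We write $\|\cdot\|$ for Euclidean length and $E$ for expectation.

**Theorem 1:** If $y_1$ and $y_2$ have the same distribution, as they do in (1), then:

$$E\|e_c\| \le E\|e_t\| + E\|e_s\| \tag{3}$$

*Proof:* Take expectations in the triangle inequality: [1]

$$\|m(y_1) - y_2\| \le \|m(y_1) - m(y_2)\| + \|m(y_2) - y_2\| \tag{4}$$

The last term has expectation $E\|e_t\|$, because $y_2$ is distributed as $y_1$. $\square$

In words, a model trained on the testing set would make an ordinary training error there, and our model can do worse by at most its distance from that model.

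For comparison, the original proof introduces a fourth error, $e_\omega = m(y_2) - y_1$. It argues by symmetry that $E\|e_c\| = E\|e_\omega\|$, decomposes $e_\omega$ as $e_t + e_s$, applies the triangle inequality, and transfers the bound back to $e_c$. The triangle in (4) is the mirror image of that triangle. Its advantage is that $e_c$ is already one of its sides, and the only side that needs to be identified involves a single data set. We never have to consider how the two sets are jointly distributed.

The omitted step is a stronger claim than anything we have used. Let $n = 1$, let $y_1$ be uniform on $\{0,1,2\}$, let $m(y) = (y+1) \bmod 3$, and let $y_2 = m(y_1)$. Then $y_2$ is also uniform, so the proof above applies. However, $E\|e_c\| = 0$ and $E\|e_\omega\| = 4/3$, so the symmetry step fails.

Two ingredients remain. Some appeal to the distributions is needed, because (3) is false without the expectations: for $m = 0$, it would say that $\|y_2\| \le \|y_1\|$ always. The next theorem shows that the triangle inequality is also needed.

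**Theorem 2:** Let $d$ be a measurable, nonnegative, symmetric function on $\Re^n \times \Re^n$, with $d(a,a) = 0$ for all $a$. Consider the bound:

$$E\,d(m(y_1), y_2) \le E\,d(m(y_1), y_1) + E\,d(m(y_1), m(y_2)) \tag{5}$$

It holds for all $m$ and all independent, identically distributed $y_1, y_2$ if and only if $d$ satisfies the triangle inequality.

*Proof:* If $d$ satisfies the triangle inequality, the proof of Theorem 1 applies unchanged. Conversely, take points $a, b, c$ with $a \ne b$, since the case $a = b$ is trivial. Let $y_1$ and $y_2$ be independent and uniform on $\{a,b\}$, and let $m(a) = a$ and $m(b) = c$. Then (5) reads:

$$\tfrac14 \left[ d(a,b) + d(a,c) + d(c,b) \right] \le \tfrac12 d(c,b) + \tfrac12 d(a,c) \tag{6}$$

This rearranges to $d(a,b) \le d(a,c) + d(c,b)$. $\square$

## 3 Linear Regression

In Sections 3 to 5, we assume (1). Both of the algorithms that Turney studies are linear in $y$, so one standard calculation covers them.

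**Theorem 3:** If $m(y) = Sy$ for a fixed matrix $S$, then:

$$E\|e_s\|^2 = 2\sigma^2 \operatorname{tr}(S^{\mathrm T} S) \qquad E\|e_c\|^2 = E\|e_t\|^2 + 2\sigma^2 \operatorname{tr} S \tag{7}$$

*Proof:* Let $\delta = y_1 - y_2$. By (1), $E(\delta\delta^{\mathrm T}) = 2\sigma^2 I$ and $E(y_1\delta^{\mathrm T}) = \sigma^2 I$. Thus, for any fixed matrix $A$:

$$E(\delta^{\mathrm T} A \delta) = 2\sigma^2 \operatorname{tr} A \qquad E(\delta^{\mathrm T} A y_1) = \sigma^2 \operatorname{tr} A \tag{8}$$

Expanding the squares in (2) gives:

$$\|e_s\|^2 = \delta^{\mathrm T} S^{\mathrm T} S \delta \qquad \|e_c\|^2 - \|e_t\|^2 = 2\delta^{\mathrm T} S y_1 + \|y_2\|^2 - \|y_1\|^2 \tag{9}$$

Take expectations, using (8) and $E\|y_1\|^2 = E\|y_2\|^2$. $\square$

**Theorem 4:** For least squares regression on $r$ linearly independent columns:

$$E\|e_s\|^2 = 2\sigma^2 r \qquad E\|e_c\|^2 = E\|e_t\|^2 + E\|e_s\|^2 \ge 2\sigma^2 r \tag{10}$$

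*Proof:* Here $S = X(X^{\mathrm T}X)^{-1}X^{\mathrm T}$. Therefore $S^{\mathrm T}S = S$ and $\operatorname{tr} S = \operatorname{tr}((X^{\mathrm T}X)^{-1}X^{\mathrm T}X) = r$. Apply Theorem 3. $\square$

By the Cauchy-Schwarz inequality, we also have $E\|e_s\| \le \sigma\sqrt{2r}$. This recovers Theorems 6, 7, and 8 of Turney (1994a), without constructing an orthonormal basis.

## 4 Instance-Based Learning

Suppose that each prediction is a weighted average of the outputs at the $k$ most similar inputs, where the neighbors and the weights depend only on $X$. Then $m(y) = Sy$. Each row of $S$ contains $k$ nonnegative weights that sum to 1, and its other entries are zero. Let $\sigma > 0$.

**Theorem 5:** For this algorithm:

$$2\sigma^2 n/k \le E\|e_s\|^2 \le 2\sigma^2 n \tag{11}$$

The lower bound is attained exactly when all of the weights are $1/k$. The upper bound is attained exactly when each row has a single nonzero weight.

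*Proof:* The weights $w_1, \ldots, w_k$ in any row satisfy:

$$\sum_j w_j^2 = \frac1k + \sum_j \left(w_j - \frac1k\right)^2 = 1 - \sum_j w_j(1 - w_j) \tag{12}$$

Summing over the rows gives $\operatorname{tr}(S^{\mathrm T}S)$. Apply Theorem 3. $\square$

This gives the stability formulas in Theorems 10 and 11 of Turney (1994a).

We may now ask whether the squared errors add, as they do in (10). Define the gap:

$$G = E\|e_c\|^2 - E\|e_t\|^2 - E\|e_s\|^2 \tag{13}$$

**Theorem 6:** Suppose that the rows of $X$ are distinct, and that the similarity measure satisfies $0 \le \operatorname{sim}(u,v) < \operatorname{sim}(u,u)$ whenever $u \ne v$. With equal weights, $G = 0$. With weights proportional to similarity, $G > 0$ unless $S = I$.

*Proof:* Since each row of $S$ sums to 1, Theorem 3 gives:

$$G = 2\sigma^2 \left(\operatorname{tr} S - \operatorname{tr}(S^{\mathrm T}S)\right) = 2\sigma^2 \sum_{i,j} S_{ij}(S_{ii} - S_{ij}) \tag{14}$$

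Each input is its own nearest neighbor. With equal weights, every $S_{ij}$ is therefore either 0 or $S_{ii}$, so every term vanishes. With proportional weights, $S_{ii} > S_{ij}$ for $j \ne i$. Thus no term is negative, and any nonzero weight off the diagonal contributes a positive term. $\square$

Turney (1994a, Sections 4 and 8) conjectures that, with proportional weights, the angle $\theta$ between $e_t$ and $e_s$ is uniform on $[0, 2\pi]$ and independent of their lengths. This would imply $E(e_t^{\mathrm T} e_s) = E(\|e_t\|\|e_s\|)\,E(\cos\theta) = 0$. However, by (8) and (14):

$$E(e_t^{\mathrm T} e_s) = E\left(\delta^{\mathrm T} S^{\mathrm T}(I - S) y_1\right) = G/2 \tag{15}$$

Under the assumptions of Theorem 6, the conjecture is therefore false whenever any averaging takes place.

## 5 An Example

Take the two inputs $0$ and $1/2$, with $f = 0$ and $\operatorname{sim}(u,v) = 1 - |u - v|$ on $[0,1]$. For $k = 2$, proportional weighting gives $2/3$ to an input's own output and $1/3$ to the other output. Since $f = 0$, $E\|e_t\|^2$ is $\sigma^2$ times the sum of the squared entries of $S - I$. The remaining entries of Table 1 follow from Theorem 3.

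| Model | $E\lVert e_t\rVert^2$ | $E\lVert e_s\rVert^2$ | $E\lVert e_c\rVert^2$ | $G$ |
|---|---|---|---|---|
| $k=1$ | $0$ | $4$ | $4$ | $0$ |
| $k=2$, equal weights | $1$ | $2$ | $3$ | $0$ |
| $k=2$, proportional weights | $4/9$ | $20/9$ | $28/9$ | $4/9$ |

Table 1. Expected squared errors, in units of $\sigma^2$.

The last row shows that the lengths in Theorem 1 cannot be replaced by squared lengths.

## 6 Related Work

The closest work is Turney (1994a), which is the source of the bound (3) and of the idea of proving it with a triangle inequality. Turney (1994b, Theorem 2) proves a boolean version, again by way of $e_\omega$. These are the only earlier proofs of the bound known to me. The boolean version also follows from (4), read with Hamming distance.

Identifying a testing error as the training error of a refitted model is a familiar device in the study of algorithmic stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz and Ben-David, 2014, Chapter 13). There, one example is replaced at a time. The proof of Theorem 1 applies the device to the whole data set.

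Theorem 3 is not new. Its second formula is the covariance penalty for a linear smoother (Mallows, 1973; Efron, 2004; see Rosset and Tibshirani, 2017, Section 2.2). The two traces in (7) are standard definitions of degrees of freedom (Buja *et al.*, 1989). Sections 3 and 4 only apply these formulas to Turney's theorems and conjecture.

## 7 Future Work

The argument extends to testing at new inputs. Let $D_1 = (X_1, y_1)$ and $D_2 = (X_2, y_2)$ be identically distributed data sets, and let $m(X \mid D)$ be the predictions at $X$ after training on $D$. The triangle through $m(X_2 \mid D_2)$ gives:

$$E\|m(X_2 \mid D_1) - y_2\| \le E\|m(X_1 \mid D_1) - y_1\| + E\|m(X_2 \mid D_1) - m(X_2 \mid D_2)\| \tag{16}$$

The last term now reflects changes in the inputs as well as in the noise. In general it depends on $f$, even for linear algorithms, and this paper does not estimate it.

## 8 Conclusion

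The bound on cross-validation error follows from one triangle inequality, taken through the model that is fitted to the testing set. It requires only that the training and testing outputs have the same distribution. For linear algorithms, two traces determine whether the squared errors add. They do add for least squares regression and for equally weighted neighbors, but in general they do not for neighbors weighted by similarity.

## Notes

1. Every term in (4) is nonnegative, so the expectations exist in $[0, \infty]$. No assumption about moments is needed.
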